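# Achieving Acceleration and Linear Speedup without a Clock in Asynchronous Decentralized Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized pairwise gossip, one random pair of neighbors communicates at a time. The accelerated optimization methods known for this model require a common clock or a global iteration counter. Even with a clock, the accelerated guarantee available for stochastic non-convex problems has no linear speedup and degrades with data heterogeneity. We give a fixed pairwise update rule that uses no clock, counter, or minibatch, and exchanges a single vector. Under arbitrary heterogeneity, it attains accelerated network dependence and linear speedup. For strongly convex problems, it also attains square-root dependence on the condition number. On rings, its non-convex complexity is optimal up to an absolute constant. The proof builds on the cross-term metric and the predictable reference sequence from a recent analysis of ProxSkip.

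## I. Introduction

We study a network of $n\ge2$ nodes that jointly solve

$$
f^\star=\inf_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}
$$

Only node $i$ can sample gradients of $f_i$, and the local data distributions may differ arbitrarily. Communication follows the randomized gossip model [2]: at each *activation*, one random edge is drawn and its endpoints interact. We call a method *clock-free* if each endpoint applies a fixed linear rule to its registers, its partner's message, and one stochastic gradient, while all other nodes stay idle.

Decentralized SGD tolerates random communication [3], [4], but its rate depends on data heterogeneity. Control variates remove this dependence, both on fixed graphs [5] and on random graphs [6]. In particular, Guo, Alghunaim, Yuan, Condat, and Cao [1] proved linear speedup for ProxSkip, in which all nodes compute synchronously and communicate at common random times. These stochastic guarantees do not have accelerated network dependence.

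Acceleration is well understood when the nodes can be coordinated. Alternating minibatches with many synchronous gossip rounds is optimal up to logarithms for non-convex problems [7], [8], and recent work obtains accelerated rates for convex problems [9], [10]. Spanning trees offer another way to collect minibatches [11].

For pairwise gossip, the accelerated methods of [12], [13] use a global iteration counter. The continuized method [14] and DADAO [15] replace the counter with a common clock. A²CiD² [16] extends this approach to stochastic non-convex training. However, its leading error term does not decrease with $n$, and it contains the product of a heterogeneity bound and a network factor (Table I). This leaves two questions:

*(1) Can a pairwise method combine acceleration, linear speedup, and robustness to arbitrary heterogeneity?*

*(2) Can it be accelerated in both the network and the condition number without a clock?*

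**Table I.** Exchanges per node needed for accuracy $\epsilon$ on a ring. Here $\sigma^2$ is the gradient variance, $\varsigma^2$ is a heterogeneity bound, and $\kappa=L/\mu$. We take $L=1$ in the non-convex (N-C) column and $\mu=1$ in the strongly convex (SC) column. Initialization factors are omitted, as are logarithms in the SC column.

| Method | Coordination | N-C | SC |
|---|---|---|---|
| ProxSkip, $p=1$ [1] | synchronous | $\frac{\sigma^2}{n\epsilon^2}+\frac{n\sigma}{\epsilon^{3/2}}+\frac{n^2}{\epsilon}$ | $\frac{\sigma^2}{n\epsilon}+\frac{n\sigma\sqrt\kappa}{\sqrt\epsilon}+n^2\kappa$ |
| Multi-round gossip [7]–[9] | synchronous | $\tilde{\mathcal O}\big(\frac{\sigma^2}{n\epsilon^2}+\frac n\epsilon\big)$ | $\frac{\sigma^2}{n\epsilon}+n\sqrt\kappa$ |
| Continuized [14], DADAO [15] | common clock | not covered | $n\sqrt\kappa$ for $\sigma=0$ |
| A²CiD² [16] | common clock | $\frac{\sigma^2+n\varsigma^2}{\epsilon^2}+\frac n\epsilon$ | $\frac{\sigma^2+n\varsigma^2}{\epsilon}+n\kappa$ |
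| **This work** | **none** | $\frac{\sigma^2}{n\epsilon^2}+\frac n\epsilon$ | $\frac{\sigma^2}{n\epsilon}+n\sqrt\kappa$ |

We answer both questions positively with one algorithm. Let $\tau$ be the accelerated network time of [14], and let $\tau_\star\in[\tau,\sqrt n\,\tau]$ be as defined in (2). Our contributions are the following.

- On every connected graph, we bound the total number of activations needed for accuracy $\epsilon$. For equally active nodes, and with the normalization of Table I, the bounds are
$$
\text{N-C: }\ \mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{(\tau_\star\sigma)^{2/3}}{\epsilon^{4/3}}+\frac\tau\epsilon\Big),\qquad
\text{SC: }\ \tilde{\mathcal O}\Big(\frac{\sigma^2}{\epsilon}+\Big(\frac{\kappa\tau_\star^2\sigma^2}{\epsilon}\Big)^{1/3}+\sqrt\kappa\,\tau\Big).
$$
Each node takes part in a fraction $2/n$ of the activations, so the leading terms give linear speedup. Heterogeneity enters only through the initial point.

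- For general smooth strongly convex objectives, the term $\sqrt\kappa\,\tau$ matches the communication complexity of the clock-based methods [14], [15]. It improves on the term $\kappa\tau$ of [16].

- On rings, we prove a matching non-convex lower bound. It holds even for methods that have clocks and unlimited memory.

## II. Setup

Bold capital letters stack local vectors as rows. For example, $\mathbf Z^t=[z_1^t,\dots,z_n^t]^{\sf T}$ and $\nabla F(\mathbf X)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]^{\sf T}$.

### A. Network Graph

**Assumption 1.** The graph $([n],\mathcal E)$ is undirected and connected. At step $t$, the edge $e_t$ equals $e\in\mathcal E$ with probability $p_e>0$, independently of the past.

For $e=\{i,j\}$, let $b_e$ be the difference of the $i$th and $j$th unit vectors. Set

$$
\mathbf L_e=b_eb_e^{\sf T},\qquad \mathbf\Lambda=\sum_ep_e\mathbf L_e,\qquad p_i=\sum_{e\ni i}p_e=\Lambda_{ii}.
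$$

Let $\lambda$ be the smallest positive eigenvalue of $\mathbf\Lambda$, and let $\mathbf\Lambda^+$ be its pseudoinverse. Define

$$
R=\max_{e\in\mathcal E}b_e^{\sf T}\mathbf\Lambda^+b_e,\qquad \tau=\sqrt{R/\lambda},\qquad \tau_\star=\sqrt{nR\max_i\Lambda^+_{ii}}.\tag{2}
$$

Since $1/\lambda\le\operatorname{tr}\mathbf\Lambda^+$ and $\Lambda^+_{ii}\le1/\lambda$, we have $\tau\le\tau_\star\le\sqrt n\,\tau$.

On a ring with uniform edges, $1/\lambda=\Theta(n^3)$, $R=n-1$, and $\Lambda^+_{ii}=(n^2-1)/12$. Hence $\tau$ and $\tau_\star$ are both $\Theta(n^2)$.

### B. Algorithm Description

The method has two tuning parameters, $K\ge\tau$ and $0<\theta\le1/300$. They determine

$$
\gamma=\frac R{48K},\qquad \beta=\theta\gamma,\qquad q_i=\frac1{Rp_i}.\tag{3}
$$

The remaining parameters depend only on the function class:

$$
\text{N-C: }\ \mu=0,\quad \rho=1,\quad \alpha=\frac1{8L};\qquad\quad
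\text{SC: }\ \rho=\frac1{100\sqrt\kappa},\quad \alpha=\frac\rho\mu.\tag{4}
$$

> **Algorithm 1** (Clock-free accelerated decentralized SGD)
>
> Initialize $z_i=v_i=w_i=x^0$ and $u_i=0$ at every node.
>
> When the edge $\{i,j\}$ is activated, its endpoints exchange $z_i$ and $z_j$. Node $i$ computes
> $$x_i=(1-\rho)w_i+\rho z_i,\qquad g_i=\nabla F_i(x_i,\xi_i)+\mu(z_i-x_i),$$
> and makes the simultaneous updates
> $$\begin{aligned}z_i&\leftarrow z_i+q_i\big(u_i+\gamma(v_i-z_i)\big)-\tfrac18(z_i-z_j),\\ u_i&\leftarrow u_i-\tfrac1{128}(z_i-z_j),\\ v_i&\leftarrow v_i+\beta q_i\,(z_i-\alpha g_i-v_i),\\ w_i&\leftarrow w_i+\tfrac12\beta q_i\,(x_i-w_i).\end{aligned}$$
> Node $j$ does the same with the roles exchanged. No other register changes.

The pair $(z_i,u_i)$ follows the damped mixing and control-variate updates of ProxSkip. Gradients enter through the running average $v_i$, which resembles the proximal center of [18]. The weights $q_i$ compensate for idle steps, as in sparse primal–dual methods [17]. The register $w_i$ supplies Nesterov acceleration. As in [15], [19], it is averaged locally and never communicated.

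### C. Assumptions

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star>-\infty$.

**Assumption 3** (SC case only)**.** Each $f_i$ is $\mu$-strongly convex with $\mu>0$. We write $x^\star$ for the minimizer of $f$.

Let $\mathcal F^t$ be generated by all edges and samples drawn before step $t$.

**Assumption 4.** Given $\mathcal F^t$ and $e_t$, the stochastic gradient of each endpoint $i$ has mean $\nabla f_i(x_i^t)$ and variance at most $\sigma^2$.

We write $\bar\sigma^2=\frac{\sigma^2}{n^2}\sum_i\frac1{p_i}$. If all nodes are equally active, then $p_i=2/n$ and $\bar\sigma^2=\sigma^2/2$. The initial quantities are

$$
F_0=f(x^0)-f^\star,\qquad D_0=\|x^0-x^\star\|,\qquad \varsigma_0^2=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2 .
$$

## III. Main Convergence Results

Section III-A reviews the closest guarantee and the obstacle to removing the clock. Section III-B gives the rates, the resulting complexities, and the lower bound.

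### A. Preliminary

The following result is quoted for comparison only.

**Lemma 1** ([16])**.** *Let nodes with a common clock compute gradients at unit Poisson rate, and let each edge $e$ fire at rate $np_e$. Put $\chi=\tau/(\sqrt2\,n)$, and suppose that the gradient heterogeneity is at most $\varsigma^2$. At time $S$, that is, after $nS$ expected activations, A²CiD² has time-averaged squared gradient norm*

$$
\mathcal O\Bigg(\frac{(1+\chi)LF_0}{S}+\sqrt{\frac{LF_0(\sigma^2+(1+\chi)\varsigma^2)}{S}}\Bigg).
$$

*In the SC case, its mean-square error is*

$$
\tilde{\mathcal O}\Big(D_0^2e^{-S/(16\kappa(1+\chi))}+\frac{\sigma^2+(1+\chi)\varsigma^2}{\mu^2S}\Big).
$$

A clock lets a waking node apply exactly the momentum that it missed. Without a clock, the node makes an error proportional to its velocity, even when gradients are exact. The usual accelerated potentials dissipate too little of the velocity to absorb this error.

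Two ideas from [1] address the difficulty.

- **A cross-term metric.** The metric in [1, Lemma 2] couples the iterate with the control variate. It thereby dissipates the control variate with a coefficient that does not vanish with the spectral gap. We use this surplus to pay for the timing errors.
- **A predictable reference.** In [1], local gradients are compared with gradients at a noise-filtered reference point. Related filters appear in [21], [22]. We filter the timing noise together with the gradient noise.

For acceleration in $\kappa$, we also filter each node's gradient history in that node's own time. Convexity then gives an inequality that is unaffected by the node's speed, and a summation by parts couples it to the network.

### B. Main Theorem: Convergence Rate of Algorithm 1

**Theorem 1.** *Suppose that Assumptions 1, 2, and 4 hold. Take $K\ge\tau$, $0<\theta\le1/300$, and the parameters (3)–(4). Let*

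$$
\eta=\frac\theta K+\frac{\theta^2\tau_\star^2}{K^3}.
$$

*The following bounds hold for every $T\ge1$, with absolute implicit constants.*

**Non-convex:**

$$
\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\|\nabla f(z_i^t)\|^2\le\mathcal O\Big(\underbrace{\frac{KLF_0}{\theta T}+\frac{K\varsigma_0^2}{T}}_{\text{initialization}}+\underbrace{\eta\,\bar\sigma^2}_{\text{noise}}\Big).\tag{5}
$$

**Strongly convex:** *If Assumption 3 also holds, then, with $c=1/57600$,*

$$
\frac1n\sum_{i=1}^n\mathbb E\|w_i^T-x^\star\|^2\le\mathcal O\Big(\underbrace{\Big(\kappa D_0^2+\frac{\varsigma_0^2}{\mu L}\Big)e^{-c\theta T/(\sqrt\kappa K)}}_{\text{initialization}}+\underbrace{\frac{\eta\,\bar\sigma^2}{\mu^2\sqrt\kappa}}_{\text{noise}}\Big).\tag{6}
$$

Both bounds concern models held by individual nodes, so no final averaging is needed. The ratio $K/\theta$ acts like a batch size, although no batch is ever formed. Tuning it gives the following complexities.

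**Corollary 1.** *For every sufficiently small $\epsilon>0$, there are constant parameters $K$ and $\theta$ with the following guarantees.*

**Non-convex:** *The left side of (5) is at most $\epsilon$ after*

$$
T=\mathcal O\Big(\frac{LF_0\bar\sigma^2}{\epsilon^2}+(LF_0+\varsigma_0^2)\Big(\frac{(\tau_\star\bar\sigma)^{2/3}}{\epsilon^{4/3}}+\frac\tau\epsilon\Big)\Big)\tag{7}
$$

*activations.*

**Strongly convex:** *The left side of (6) is at most $\epsilon$ after*

$$
T=\mathcal O\Big(\Big(\frac{\bar\sigma^2}{\mu^2\epsilon}+\Big(\frac{\kappa\tau_\star^2\bar\sigma^2}{\mu^2\epsilon}\Big)^{1/3}+\sqrt\kappa\,\tau\Big)\log\Big(2+\frac{\kappa D_0^2+\varsigma_0^2/(\mu L)}\epsilon\Big)\Big)\tag{8}
$$

*activations.*

For the lower bound, call a method *zero-respecting* if it starts at $0$ and each node uses only coordinates that have been nonzero in its own gradients or received messages. Such a method may use clocks, unlimited memory, and unlimited messages. It draws one stochastic gradient per endpoint per activation.

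**Theorem 2.** *Consider a ring with $n\ge4$ and uniform edges. There is an absolute constant $c_0>0$ such that the following holds for all $L,F_0>0$, $\sigma\ge0$, and $0<\epsilon\le c_0LF_0$. On some instance with initial gap at most $F_0$ and $\varsigma_0^2\le LF_0$, every zero-respecting method needs*

$$
\Omega\Big(\frac{LF_0\sigma^2}{\epsilon^2}+\frac{n^2LF_0}{\epsilon}\Big)\tag{9}
$$

*activations to produce local outputs $\hat x_i$ with $\frac1n\sum_i\mathbb E\|\nabla f(\hat x_i)\|^2\le\epsilon$. Algorithm 1, with output taken at a uniformly random step, attains (9) on this class.*

**Acceleration with linear speedup.** For equally active nodes and small $\epsilon$, each node uses $\mathcal O(LF_0\sigma^2/(n\epsilon^2))$ gradients in the non-convex case and $\tilde{\mathcal O}(\sigma^2/(n\mu^2\epsilon))$ in the strongly convex case. These counts are $n$ times smaller than those of Lemma 1, even when $\varsigma=0$.

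**Arbitrary data heterogeneity.** No similarity between the $f_i$ is assumed. The initial quantity $\varsigma_0^2$ is absent from the leading term of (7), and it appears only inside the logarithm in (8).

**The intermediate terms.** By the AM–GM inequality, the middle term of (8) can be dropped if $\tau$ is replaced by $\tau_\star$. The same holds for (7) when $\varsigma_0^2=\mathcal O(LF_0)$. This replacement costs only a constant on rings. On general graphs it can cost up to $\sqrt n$, so methods with coordinated phases may be faster at intermediate accuracies.

## IV. Conclusion

A fixed pairwise rule achieves accelerated network dependence, linear speedup, and robustness to heterogeneity without any clock. It also achieves Nesterov acceleration for general smooth strongly convex objectives, and it is order-optimal for non-convex problems on rings.

Several limitations remain. The constants are large and have not been optimized, and we report no experiments. Each node needs its own activation probability and a few shared constants. Every activation uses gradients, whereas DADAO [15] needs fewer gradients than communications when $\sigma=0$. We do not know whether the middle terms of (7) and (8) can be removed on all graphs by a clock-free rule.

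# Appendix

## V. Preliminaries

### A. Basic Facts

Norms and inner products of $n\times d$ matrices are Frobenius, and $\|\mathbf E\|_{\mathbf P}^2=\langle\mathbf E,\mathbf{PE}\rangle$. Let $\mathbf J=\frac1n\mathbf{11}^{\sf T}$, $\mathbf\Pi=\mathbf I-\mathbf J$, and $\mathbf A=R\mathbf\Lambda$. We usually omit the superscript $t$.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F^t]$. For an adapted sequence $y^t$, define

$$
\Delta y=y^{t+1}-y^t,\qquad \mathcal Dy=\frac R\beta\,\mathbb E_t[\Delta y],\qquad \mathcal Qy=\frac R\beta\,\mathbb E_t\|\Delta y\|^2 .
$$

Thus $\mathcal D\|y\|^2=2\langle y,\mathcal Dy\rangle+\mathcal Qy$. By induction and Assumptions 2 and 4, all iterates have finite second moments.

For $i\in e$, Cauchy–Schwarz gives $1\le\Lambda_{ii}\,b_e^{\sf T}\mathbf\Lambda^+b_e\le p_iR$. Hence $q_i\le1$ and $R\ge1$. Since $R\le2/\lambda$ and $\gamma\le\sqrt{R\lambda}/48$, we also have

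$$
\gamma\le\tfrac1{32},\qquad \gamma^2\mathbf A^+\preceq48^{-2}\,\mathbf I.\tag{10}
$$

Write $e=e_t$. Let $\mathbf N$ be the diagonal matrix with entries $q_i$ at the endpoints of $e$ and zeros elsewhere. Since $b_e^{\sf T}\mathbf A^+b_e\le1$, every $\mathcal F^t$-measurable $\mathbf E$ satisfies

$$
\begin{gathered}
R\,\mathbb E_t\mathbf N=\mathbf I,\qquad R\,\mathbb E_t\mathbf L_e=\mathbf A,\qquad R\,\mathbb E_t\|\mathbf{NE}\|^2\le\|\mathbf E\|^2,\\
R\,\mathbb E_t\|\mathbf L_e\mathbf E\|^2=2\|\mathbf E\|^2_{\mathbf A},\qquad R\,\mathbb E_t\|\mathbf L_e\mathbf E\|_{\mathbf A^+}^2\le\|\mathbf E\|_{\mathbf A}^2 .
\end{gathered}\tag{11}
$$

Let $\mathbf\Xi$ contain the gradient errors of the two endpoints, with all other rows zero. With $\mathbf X=(1-\rho)\mathbf W+\rho\mathbf Z$, define

$$
\mathbf G=\nabla F(\mathbf X)-\mu\mathbf X,\qquad \mathbf M=\mathbf U+\gamma(\mathbf V-\mathbf Z),\qquad \mathbf H=(1-\alpha\mu)\mathbf Z-\alpha\mathbf G-\mathbf V .
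$$

Algorithm 1 then gives

$$
\Delta\mathbf Z=\mathbf{NM}-\tfrac18\mathbf L_e\mathbf Z,\qquad \Delta\mathbf U=-\tfrac1{128}\mathbf L_e\mathbf Z,\qquad \Delta\mathbf V=\beta\mathbf N(\mathbf H-\alpha\mathbf\Xi).\tag{12}
$$

In particular, $\mathbf{JU}=0$ at all times. Put $\nu_0=n\alpha^2\beta\bar\sigma^2/R$. Assumption 4 and (11) imply

$$
\mathcal D\mathbf V=\mathbf H,\qquad \mathcal Q\mathbf V\le\beta\|\mathbf H\|^2+n\nu_0.\tag{13}
$$

Finally, define the virtual iterate and the average direction by

$$
\mathbf S=\mathbf 1s^{\sf T}=\frac{\mathbf J(\mathbf V+\theta\mathbf Z)}{1+\theta},\qquad \bar{\mathbf G}=\mathbf J(\mathbf G+\mu\mathbf Z).
$$

From (12),

$$
\mathcal D(\mathbf{JZ})=\frac1\theta\,\mathbf J(\mathbf V-\mathbf Z),\qquad \mathcal D\mathbf S=-\frac{\alpha}{1+\theta}\,\bar{\mathbf G}.\tag{14}
$$

## VI. Proof of Theorems 1 and 2 and Corollary 1

### A. Transformation and Some Descent Inequalities

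Set $\tilde{\mathbf Z}=\mathbf Z-\mathbf{JV}$ and $\mathbf Y=\mathbf U+\gamma\mathbf{\Pi V}$. Then $\mathbf{JY}=0$ and $\mathbf M=\mathbf Y-\gamma\tilde{\mathbf Z}$.

Let $k=\frac1{128}-\frac\gamma{16}$. By (10), $\frac3{512}\le k\le\frac1{128}$ and $\gamma^2\mathbf A^+/k\preceq\frac2{27}\mathbf I$. Our version of the cross-term metric of [1] is

$$
\Phi(\tilde{\mathbf Z},\mathbf Y)=\|\tilde{\mathbf Z}\|^2+\|\tilde{\mathbf Z}-16\mathbf Y\|^2+\frac2k\Big\|\mathbf Y-\frac\gamma2\tilde{\mathbf Z}\Big\|_{\mathbf A^+}^2 .\tag{15}
$$

We write $\Phi$ for its current value. Since $\mathbf Z-\mathbf S=\tilde{\mathbf Z}-\frac\theta{1+\theta}\mathbf J\tilde{\mathbf Z}$,

$$
\|\mathbf Z-\mathbf S\|^2\le\Phi.\tag{16}
$$

Changing $\mathbf V$ by $\mathbf E$ changes $(\tilde{\mathbf Z},\mathbf Y)$ by $(-\mathbf{JE},\gamma\mathbf{\Pi E})$. Moreover,

$$
\Phi(-\mathbf{JE},\gamma\mathbf{\Pi E})=\|\mathbf E\|^2_{\mathbf P_0},\qquad \mathbf P_0:=2\mathbf J+256\gamma^2\mathbf\Pi+\frac{2\gamma^2}k\mathbf A^+\preceq2\mathbf I .
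$$

Let $\omega$ be the largest diagonal entry of $\mathbf P_0$, and put $\mathbf P=\mathbf P_0+\omega\mathbf I\preceq4\mathbf I$. We have $1=\max_eb_e^{\sf T}\mathbf A^+b_e\le4\max_iA^+_{ii}$ and $\gamma^2\max_iA^+_{ii}=\tau_\star^2/(48^2nK^2)$. Since $1024+2/k\le48^2$, it follows that

$$
2\le n\omega\le2+\tau_\star^2/K^2.\tag{17}
$$

If $\mathbf E$ has at most two nonzero rows, then

$$
\|\mathbf E\|^2_{\mathbf P_0}\le2\omega\|\mathbf E\|^2,\qquad \|\mathbf E\|_{\mathbf P}^2\le3\omega\|\mathbf E\|^2,\qquad \|\mathbf{JE}\|^2\le\tfrac2n\|\mathbf E\|^2.\tag{18}
$$

**Lemma 2.** *Under the assumptions of Theorem 1,*

$$
\theta\,\mathcal D\Phi\le-\frac\Phi6-\frac{\|\mathbf M\|^2+\|\mathbf Z\|_{\mathbf A}^2}{16\gamma}+6\theta^2\|\mathbf H\|_{\mathbf P}^2+4\theta n\omega\nu_0.\tag{19}
$$

*Proof.* Let $\zeta=(\tilde{\mathbf Z},\mathbf Y)$, and write $\Delta\zeta=\zeta_0+\zeta_1$, where

$$
\zeta_0=\big(\mathbf{NM}-\tfrac18\mathbf L_e\mathbf Z,\ -\tfrac1{128}\mathbf L_e\mathbf Z\big),\qquad \zeta_1=(-\mathbf J\Delta\mathbf V,\ \gamma\mathbf\Pi\Delta\mathbf V).
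$$

If $\langle\cdot,\cdot\rangle_\Phi$ denotes the bilinear form of $\Phi$, then

$$
\Delta\Phi\le2\langle\zeta,\zeta_0\rangle_\Phi+2\Phi(\zeta_0)+2\langle\zeta,\zeta_1\rangle_\Phi+2\Phi(\zeta_1).\tag{20}
$$

Put $\mathbf Y'=\mathbf Y-\frac\gamma2\tilde{\mathbf Z}$, so that $\mathbf M=\mathbf Y'-\frac\gamma2\tilde{\mathbf Z}$. Under $\zeta_0$, the three matrices inside the norms in (15) change by

$$
\mathbf{NM}-\tfrac18\mathbf L_e\mathbf Z,\qquad \mathbf{NM},\qquad -\tfrac\gamma2\mathbf{NM}-k\mathbf L_e\mathbf Z,
$$

respectively. By (11),

$$
2R\,\mathbb E_t\langle\zeta,\zeta_0\rangle_\Phi=4\langle\tilde{\mathbf Z},\mathbf M\rangle-4\langle\mathbf Y',\mathbf\Pi\tilde{\mathbf Z}\rangle-32\langle\mathbf Y,\mathbf M\rangle-\frac{2\gamma}k\langle\mathbf Y',\mathbf A^+\mathbf M\rangle-\frac14\|\mathbf Z\|_{\mathbf A}^2 .
$$

Using $\mathbf{JY}'=-\frac\gamma2\mathbf J\tilde{\mathbf Z}$ in the first line below, and polarization in the other two, we obtain

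$$
\begin{aligned}
4\langle\tilde{\mathbf Z},\mathbf M\rangle-4\langle\mathbf Y',\mathbf\Pi\tilde{\mathbf Z}\rangle&=-2\gamma\|\tilde{\mathbf Z}\|^2-2\gamma\|\mathbf J\tilde{\mathbf Z}\|^2,\\
-32\langle\mathbf Y,\mathbf M\rangle&=-16\|\mathbf Y\|^2-16\|\mathbf M\|^2+16\gamma^2\|\tilde{\mathbf Z}\|^2,\\
-\tfrac{2\gamma}k\langle\mathbf Y',\mathbf A^+\mathbf M\rangle&\le-\tfrac\gamma k\|\mathbf Y'\|_{\mathbf A^+}^2+\tfrac\gamma{54}\|\tilde{\mathbf Z}\|^2 .
\end{aligned}
$$

Also, $\Phi\le3\|\tilde{\mathbf Z}\|^2+512\|\mathbf Y\|^2+\frac2k\|\mathbf Y'\|^2_{\mathbf A^+}$. Since $\gamma\le1/32$, these relations give

$$
2R\,\mathbb E_t\langle\zeta,\zeta_0\rangle_\Phi\le-\frac\gamma3\Phi-16\|\mathbf M\|^2-\frac14\|\mathbf Z\|_{\mathbf A}^2 .\tag{21}
$$

The coefficient of $\|\mathbf M\|^2$ in (21) does not depend on the graph. This lets it absorb the timing noise, because (11) gives

$$
R\,\mathbb E_t\Phi(\zeta_0)\le\Big(3+\frac2{27}\Big)\|\mathbf M\|^2+\Big(\frac1{16}+4k\Big)\|\mathbf Z\|^2_{\mathbf A}\le4\|\mathbf M\|^2+\frac3{32}\|\mathbf Z\|_{\mathbf A}^2 .
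$$

For $\zeta_1$, Cauchy–Schwarz, (13), and (18) yield

$$
\begin{aligned}
2R\,\mathbb E_t\langle\zeta,\zeta_1\rangle_\Phi&\le2\beta\sqrt\Phi\,\|\mathbf H\|_{\mathbf P_0}\le\frac\gamma6\Phi+\frac{6\beta^2}\gamma\|\mathbf H\|^2_{\mathbf P_0},\\
2R\,\mathbb E_t\Phi(\zeta_1)&\le4\omega\beta\big(\beta\|\mathbf H\|^2+n\nu_0\big).
\end{aligned}
$$

Substitute the four estimates into (20). Since $\theta\,\mathcal D\Phi=(R/\gamma)\,\mathbb E_t\Delta\Phi$, we obtain (19). ∎

We next introduce two running averages, which are used only in the analysis:

$$
\Delta\mathbf C=\beta\mathbf N(\mathbf Z-\mathbf C),\quad \mathbf C^0=\mathbf Z^0;\qquad\quad \Delta\mathbf\Gamma=\beta\mathbf N(\mathbf G-\mathbf\Gamma),\quad \mathbf\Gamma^0=\mathbf G^0 .
$$

Put $\mathbf\Omega=(1-\alpha\mu)\mathbf C-\alpha\mathbf\Gamma-\mathbf V$. By (12),

$$
\Delta\mathbf\Omega=\beta\mathbf N(\alpha\mathbf\Xi-\mathbf\Omega),\qquad \mathbf H=(1-\alpha\mu)(\mathbf Z-\mathbf C)-\alpha(\mathbf G-\mathbf\Gamma)+\mathbf\Omega .\tag{22}
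$$

Write $\tilde{\mathbf C}=\mathbf C-\mathbf S$ and $\delta=\alpha\|\mathbf G-\mathbf\Gamma\|$. Define the error energy $\mathcal U$ and its dissipation $\mathcal R$ by

$$
\begin{aligned}
\mathcal U&=\|\tilde{\mathbf C}\|^2+12\theta\big(\Phi+\|\mathbf\Omega\|_{\mathbf P}^2\big),\\
\mathcal R&=\frac14\Big(\Phi+\|\tilde{\mathbf C}\|^2+\|\mathbf Z-\mathbf C\|^2+\frac{\|\mathbf M\|^2+\|\mathbf Z\|_{\mathbf A}^2}{\gamma}+12\theta\|\mathbf\Omega\|_{\mathbf P}^2\Big)+10\,\mathcal Q\mathbf S .
\end{aligned}
$$

Note that $\mathcal U\le4\mathcal R$.

**Lemma 3.** *With $\nu=2n\alpha^2\bar\sigma^2\eta$, we have*

$$
\mathcal D\mathcal U+\mathcal R\le2\alpha^2\|\bar{\mathbf G}\|^2+\delta^2+\nu,\qquad\quad
\mathcal U^0\le48\theta\alpha^2n\big(\varsigma_0^2+\|\nabla f(x^0)\|^2\big).\tag{23}
$$

*Proof.* We have $\Delta(\mathbf{JZ})=\mathbf{JNM}$. Thus (11), (13), (17), and (18) give

$$
\mathcal Q\mathbf S\le2\mathcal Q(\mathbf{JV})+2\theta^2\mathcal Q(\mathbf{JZ})\le2\beta\|\mathbf H\|_{\mathbf P}^2+4\nu_0+\frac{2\theta}\gamma\|\mathbf M\|^2 .
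$$

By (18) and (22),

$$
\mathcal D\|\mathbf\Omega\|_{\mathbf P}^2\le-2\|\mathbf\Omega\|_{\mathbf P}^2+3\omega\big(\beta\|\mathbf\Omega\|^2+n\nu_0\big)\le-\|\mathbf\Omega\|_{\mathbf P}^2+3n\omega\nu_0 .
$$

Next, we have the identity

$$
2\langle\tilde{\mathbf C},\mathbf Z-\mathbf C\rangle=\|\mathbf Z-\mathbf S\|^2-\|\tilde{\mathbf C}\|^2-\|\mathbf Z-\mathbf C\|^2
$$

and the bound $\mathcal Q\tilde{\mathbf C}\le2\beta\|\mathbf Z-\mathbf C\|^2+2\mathcal Q\mathbf S$. Together with (14), (16), and Young's inequality, they give

$$
\mathcal D\|\tilde{\mathbf C}\|^2\le\Phi-\tfrac12\|\tilde{\mathbf C}\|^2-\tfrac12\|\mathbf Z-\mathbf C\|^2+2\alpha^2\|\bar{\mathbf G}\|^2+2\mathcal Q\mathbf S .
$$

Combining these estimates with twelve times (19), we find

$$
\begin{aligned}
\mathcal D\mathcal U+10\,\mathcal Q\mathbf S\le{}&-\Phi-\tfrac12\|\tilde{\mathbf C}\|^2-\tfrac12\|\mathbf Z-\mathbf C\|^2-\frac{3/4-24\theta}{\gamma}\big(\|\mathbf M\|^2+\|\mathbf Z\|_{\mathbf A}^2\big)-12\theta\|\mathbf\Omega\|^2_{\mathbf P}\\
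&+(72\theta^2+24\beta)\|\mathbf H\|_{\mathbf P}^2+2\alpha^2\|\bar{\mathbf G}\|^2+(48+84\theta n\omega)\nu_0 .
\end{aligned}
$$

Since $\theta\le1/300$ and $\beta\le\theta/32$, we have $72\theta^2+24\beta\le\theta$. By (22),

$$
\|\mathbf H\|_{\mathbf P}^2\le12\|\mathbf Z-\mathbf C\|^2+12\delta^2+3\|\mathbf\Omega\|_{\mathbf P}^2 .
$$

By (17) and $\beta/R=\theta/(48K)$, the noise term is at most $84(1+\theta\tau_\star^2/K^2)\nu_0\le\nu$. This proves the first inequality in (23).

The second follows from $\Phi^0=0$, $\tilde{\mathbf C}^0=0$, $\mathbf\Omega^0=-\alpha\nabla F(\mathbf X^0)$, and $\mathbf P\preceq4\mathbf I$. ∎

It remains to control $\delta^2$ and $\|\bar{\mathbf G}\|^2$ in (23). The two function classes require different arguments.

### B. Convergence Analysis: Non-convex

Here $\mathbf X=\mathbf Z$, $\mathbf G=\nabla F(\mathbf Z)$, and $\alpha L=1/8$. Following [1], we subtract a filtered copy of the noise from the virtual iterate:

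$$
\mathbf a^0=0,\qquad \mathbf a^{t+1}=\Big(1-\frac\beta R\Big)\mathbf a^t+\mathbf S^{t+1}-\mathbb E_t\mathbf S^{t+1},\qquad \hat{\mathbf S}=\mathbf S-\mathbf a .
$$

Then $\mathcal D\|\mathbf a\|^2\le-\|\mathbf a\|^2+\mathcal Q\mathbf S$, and the increment $\Delta\hat{\mathbf S}=\frac\beta R(\mathcal D\mathbf S+\mathbf a)$ is $\mathcal F^t$-measurable.

Let $\tilde{\mathbf\Gamma}=\mathbf\Gamma-\nabla F(\hat{\mathbf S})$, so that $\tilde{\mathbf\Gamma}^0=0$. By smoothness and (14), there is an $\mathcal F^t$-measurable matrix $\mathbf O$ such that

$$
\Delta\tilde{\mathbf\Gamma}=\beta\mathbf N(\mathbf G-\mathbf\Gamma)-\frac\beta R\,\mathbf O,\qquad \|\mathbf O\|\le L\big(\alpha\|\bar{\mathbf G}\|+\|\mathbf a\|\big).
$$

Polarization and (16) now give

$$
\begin{aligned}
\mathcal D\|\tilde{\mathbf\Gamma}\|^2&\le\|\mathbf G-\nabla F(\hat{\mathbf S})\|^2-\|\tilde{\mathbf\Gamma}\|^2-(1-2\beta)\|\mathbf G-\mathbf\Gamma\|^2+2\|\tilde{\mathbf\Gamma}\|\|\mathbf O\|+\frac{2\beta}R\|\mathbf O\|^2\\
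&\le-\tfrac12\|\mathbf G-\mathbf\Gamma\|^2+L^2\big(2\Phi+6\|\mathbf a\|^2+4\alpha^2\|\bar{\mathbf G}\|^2\big).
\end{aligned}
$$

Set $\mathcal U'=\mathcal U+2\alpha^2\|\tilde{\mathbf\Gamma}\|^2+\frac3{16}\|\mathbf a\|^2$. When we add Lemma 3, the terms in $\delta^2$ and $\|\mathbf a\|^2$ cancel, leaving

$$
\mathcal D\mathcal U'\le-\tfrac3{16}\Phi-\mathcal Q\mathbf S+3\alpha^2\|\bar{\mathbf G}\|^2+\nu .\tag{24}
$$

By (16), $\|\bar{\mathbf G}-\mathbf 1\nabla f(s)^{\sf T}\|^2\le L^2\Phi$. Smoothness of $f$ and (14) therefore imply

$$
n\,\mathcal Df(s)\le-\frac{\alpha}{2(1+\theta)}\big(n\|\nabla f(s)\|^2+\|\bar{\mathbf G}\|^2\big)+\frac L{16}\Phi+\frac L2\,\mathcal Q\mathbf S .\tag{25}
$$

Define $\mathcal L=n(f(s)-f^\star)+L\,\mathcal U'\ge0$. Since $3L\alpha^2=\frac38\alpha\le\frac\alpha{2(1+\theta)}$, inequalities (24) and (25) give

$$
\mathcal D\mathcal L\le-\frac{\alpha n}4\|\nabla f(s)\|^2-\alpha L^2\Phi+L\nu\le-\frac\alpha8\sum_i\|\nabla f(z_i)\|^2+L\nu .
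$$

The last step uses $\sum_i\|\nabla f(z_i)\|^2\le2n\|\nabla f(s)\|^2+2L^2\Phi$. Taking expectations and summing over $t<T$ yields

$$
\frac1{nT}\sum_{t,i}\mathbb E\|\nabla f(z_i^t)\|^2\le\frac{384K\,\mathcal L^0}{\alpha\theta nT}+2\eta\bar\sigma^2 .
$$

Finally, (23) and $\|\nabla f(x^0)\|^2\le2LF_0$ give $\mathcal L^0/n\le F_0+48L\theta\alpha^2(\varsigma_0^2+2LF_0)$. This proves (5). ∎

### C. Convergence Analysis: Strongly Convex

Here $\alpha\mu=\rho\le10^{-2}$ and $\alpha\rho L=10^{-4}$.

The algorithm commutes with translations, so we may assume $x^\star=0$. Put $g_i^\star=\nabla f_i(0)$, and make the replacements

$$
f_i(x)\to f_i(x)-f_i(0)-\langle g_i^\star,x\rangle,\qquad v_i\to v_i+\alpha g_i^\star,\qquad u_i\to u_i-\gamma\alpha g_i^\star .
$$

Because $\sum_ig_i^\star=0$, these preserve the recursion (12), the identity $\mathbf{JU}=0$, and every quantity in Lemma 3.

We may therefore assume that $\phi_i=f_i-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, with $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$. The rows of $\mathbf G$ are $\nabla\phi_i(x_i)$.

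**Step 1: a convexity inequality in local time.** Let $\pi_i^0$ be the point mass at $x^0$. Whenever node $i$ is activated, multiply $\pi_i$ by $1-\beta q_i$ and add mass $\beta q_i$ at the query point $x_i$. Row $i$ of $\mathbf\Gamma$ is then $\int\nabla\phi_i\,d\pi_i$. Define

$$
\Psi=\frac1\mu\sum_i\int\phi_i\,d\pi_i,\qquad m_i=\int y\,d\pi_i(y).
$$

We have $\mathcal D\Psi=\frac1\mu\sum_i\phi_i(x_i)-\Psi$. Jensen's inequality and $\|\nabla\phi_i\|^2\le2L\phi_i$ give

$$
\alpha^2\|\mathbf\Gamma\|^2\le2\cdot10^{-4}\,\Psi.\tag{26}
$$

Let $c_i$ be row $i$ of $\mathbf C$. We claim that

$$
(2-\rho)m_i=2(1-\rho)w_i+\rho c_i .
$$

This holds initially. At an activation, the right side changes by $\beta q_i$ times

$$
(1-\rho)(x_i-w_i)+\rho(z_i-c_i)=(2-\rho)x_i-2(1-\rho)w_i-\rho c_i=(2-\rho)(x_i-m_i).
$$

The left side changes by the same amount, which proves the claim. Consequently, the rows of $\mathbf Z':=2\mathbf Z-\mathbf C$ are

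$$
z_i'=x_i+\frac{2-\rho}\rho\,(x_i-m_i).
$$

For every $y$, smooth convexity gives

$$
\langle\nabla\phi_i(x_i),x_i-y\rangle\ge\phi_i(x_i)-\phi_i(y)+\frac1{2L}\|\nabla\phi_i(x_i)-\nabla\phi_i(y)\|^2 .
$$

Integrate this against $\pi_i$ and apply Jensen's inequality. This geometric weighting of past points is of Zames–Falb type; see [20]. Multiply the result by $(2-\rho)/\rho$, add $\langle\nabla\phi_i(x_i),x_i\rangle\ge\phi_i(x_i)$, and sum over $i$. Since $\frac{2-\rho}{2\alpha\rho L}\ge5000$, we obtain

$$
\alpha\langle\mathbf G,\mathbf Z'\rangle\ge2\,\mathcal D\Psi+\rho\Psi+5000\,\delta^2.\tag{27}
$$

**Step 2: replacing $\mathbf Z'$ by the virtual iterate.** A direct Cauchy–Schwarz bound on $\langle\mathbf G,\mathbf Z'-\mathbf S\rangle$ would lose the acceleration. Instead, we write $\mathbf Z'-\mathbf S$ as a drift and sum by parts. Define

$$
\mathbf B=\tilde{\mathbf C}-\frac\theta{1+\theta}(\mathbf{JZ}-\mathbf S)-128\beta\mathbf A^+\mathbf U .
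$$

The definition of $\mathbf C$, together with (12) and (14), gives

$$
\mathcal D\mathbf C=\mathbf Z-\mathbf C,\qquad -128\beta\mathbf A^+\mathcal D\mathbf U=\mathbf{\Pi Z},\qquad -\frac\theta{1+\theta}\mathcal D(\mathbf{JZ})=\mathbf{JZ}-\mathbf S .
$$

The three right sides sum to $\mathbf Z'-\mathbf S$. Hence

$$
\mathbf Z'-\mathbf S=\mathcal D\mathbf B-\frac{\alpha}{(1+\theta)^2}\,\bar{\mathbf G}.\tag{28}
$$

Let $\mathbf\Upsilon=128\beta\gamma\mathbf A^+$, so that $0\preceq\mathbf\Upsilon\preceq\mathbf I$, and set $\mathbf B_0=\mathbf B+\alpha\mathbf{\Upsilon\Gamma}$. We have $\mathbf A^+\mathbf U=\mathbf A^+(\mathbf Y-\gamma\mathbf V)$ and $\mathbf V=(1-\rho)\mathbf C-\alpha\mathbf\Gamma-\mathbf\Omega$. Therefore

$$
\mathbf B_0=\tilde{\mathbf C}-\frac\theta{1+\theta}(\mathbf{JZ}-\mathbf S)-128\beta\mathbf A^+\mathbf Y+\mathbf\Upsilon\big((1-\rho)\tilde{\mathbf C}-\mathbf\Omega\big).
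$$

By (10), $128\beta\|\mathbf A^+\mathbf E\|\le\frac83\theta\|\mathbf E\|_{\mathbf A^+}$ for every $\mathbf E$. The definitions of $\Phi$ and $\mathbf P$ give $\|\mathbf Y\|_{\mathbf A^+}\le(\frac1{16}+\frac1{96})\sqrt\Phi$ and $\gamma\|\mathbf\Omega\|_{\mathbf A^+}\le\frac1{16}\|\mathbf\Omega\|_{\mathbf P}$. It follows that

$$
\|\mathbf B_0\|^2\le\big(2\|\tilde{\mathbf C}\|+2\theta\sqrt\Phi+\theta\|\mathbf\Omega\|_{\mathbf P}\big)^2\le5\,\mathcal U\le20\,\mathcal R .\tag{29}
$$

Next,

$$
\Delta\mathbf B=\Delta\mathbf C-\tfrac1{1+\theta}\Delta\mathbf S-\tfrac\theta{1+\theta}\mathbf{JNM}+\beta\mathbf A^+\mathbf L_e\mathbf Z .
$$

By (10), (11), and (16),

$$
\mathcal Q\mathbf B\le4\Big(\beta\|\mathbf Z-\mathbf C\|^2+\mathcal Q\mathbf S+\frac\theta\gamma\big(\|\mathbf M\|^2+\|\mathbf Z\|_{\mathbf A}^2\big)\Big)\le\mathcal R,\qquad \|\mathbf Z'-\mathbf S\|^2\le8\mathcal R .\tag{30}
$$

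Now introduce the correction

$$
\Theta=\alpha\langle\mathbf\Gamma,\mathbf B\rangle+\frac{\alpha^2}2\|\mathbf\Gamma\|_{\mathbf\Upsilon}^2=\alpha\langle\mathbf\Gamma,\mathbf B_0\rangle-\frac{\alpha^2}2\|\mathbf\Gamma\|_{\mathbf\Upsilon}^2 .
$$

By (26) and (29),

$$
|\Theta|\le\sqrt{10^{-3}\,\Psi\,\mathcal U}+10^{-4}\,\Psi\le\tfrac1{16}(\Psi+\mathcal U).\tag{31}
$$

Expanding its increment gives

$$
\mathcal D\Theta=\alpha\langle\mathbf\Gamma,\mathcal D\mathbf B\rangle+\alpha\langle\mathbf G-\mathbf\Gamma,\mathbf B_0\rangle+\frac R\beta\,\mathbb E_t\Big[\alpha\langle\Delta\mathbf\Gamma,\Delta\mathbf B\rangle+\frac{\alpha^2}2\|\Delta\mathbf\Gamma\|_{\mathbf\Upsilon}^2\Big].
$$

Since $\alpha^2\mathcal Q\mathbf\Gamma\le\delta^2$, Cauchy–Schwarz yields

$$
\alpha\langle\mathbf\Gamma,\mathcal D\mathbf B\rangle\le\mathcal D\Theta+\delta\big(\|\mathbf B_0\|+\sqrt{\mathcal Q\mathbf B}\big).
$$

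Also, $\mathbf{J\Gamma}=\bar{\mathbf G}-\mathbf J(\mathbf G-\mathbf\Gamma)-\mu\mathbf{JZ}$, so

$$
-\alpha^2\langle\mathbf\Gamma,\bar{\mathbf G}\rangle\le-\tfrac12\alpha^2\|\bar{\mathbf G}\|^2+\delta^2+\rho^2\|\mathbf Z\|^2 .
$$

Split $\mathbf G=(\mathbf G-\mathbf\Gamma)+\mathbf\Gamma$. Bound the first part by Cauchy–Schwarz, and apply (28) to the second. With (29) and (30), the last two displays give

$$
\alpha\langle\mathbf G,\mathbf Z'-\mathbf S\rangle\le\mathcal D\Theta+10\,\delta\sqrt{\mathcal R}-\tfrac14\alpha^2\|\bar{\mathbf G}\|^2+\delta^2+\rho^2\|\mathbf Z\|^2 .\tag{32}
$$

**Step 3: contraction.** By (14) and (16),

$$
\begin{aligned}
\tfrac{1+\theta}2\,\mathcal D\|\mathbf S\|^2&=-\alpha\langle\mathbf G,\mathbf S\rangle-\rho\langle\mathbf Z,\mathbf S\rangle+\tfrac{1+\theta}2\,\mathcal Q\mathbf S\\
&\le-\alpha\langle\mathbf G,\mathbf S\rangle-\tfrac\rho2\big(\|\mathbf Z\|^2+\|\mathbf S\|^2\big)+\big(2\rho+\tfrac{1+\theta}{20}\big)\mathcal R .
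\end{aligned}\tag{33}
$$

The update of $w_i$ is a convex combination of $w_i$ and $z_i$, with weight $\beta\rho q_i/2$ on $z_i$. Therefore

$$
\mathcal D\|\mathbf W\|^2\le\tfrac\rho2\big(\|\mathbf Z\|^2-\|\mathbf W\|^2\big).\tag{34}
$$

Define

$$
\mathcal L=\tfrac{1+\theta}2\|\mathbf S\|^2+2\Psi-\Theta+\tfrac18\,\mathcal U+\tfrac12\|\mathbf W\|^2,\qquad \mathcal V=\|\mathbf S\|^2+\Psi+\mathcal U+\|\mathbf W\|^2 .
$$

By (31), $\mathcal V/16\le\mathcal L\le3\mathcal V$.

Combine (27), (32), (33), one eighth of (23), and one half of (34). The terms in $\|\bar{\mathbf G}\|^2$ cancel. The coefficient of $\|\mathbf Z\|^2$ is $\rho^2-\rho/4\le0$, and that of $\mathcal R$ is $2\rho+\frac{1+\theta}{20}-\frac18\le-\frac1{20}$. We obtain

$$
\mathcal D\mathcal L\le-\rho\Psi-\tfrac\rho2\|\mathbf S\|^2-\tfrac\rho4\|\mathbf W\|^2-\tfrac1{20}\mathcal R+10\,\delta\sqrt{\mathcal R}-4998\,\delta^2+\tfrac\nu8 .
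$$

Now $10\,\delta\sqrt{\mathcal R}\le\mathcal R/40+1000\,\delta^2$, and $\mathcal R/40\ge\mathcal U/160\ge\rho\,\mathcal U/4$. Thus

$$
\mathcal D\mathcal L\le-\frac\rho4\mathcal V+\frac\nu8\le-\frac\rho{12}\mathcal L+\frac\nu8 .
$$

Taking expectations and iterating, with $\beta/R=\theta/(48K)$, gives

$$
\mathbb E\|\mathbf W^T\|^2\le48\,e^{-\theta\rho T/(576K)}\,\mathcal V^0+\frac{24\nu}\rho .
$$

Here $\nu/\rho=2n\rho\,\eta\bar\sigma^2/\mu^2$. Moreover, $\Psi^0\le n\kappa D_0^2/2$, and (23) with $\|\nabla f(x^0)\|\le LD_0$ shows that $\mathcal V^0/n=\mathcal O(\kappa D_0^2+\varsigma_0^2/(\mu L))$. This proves (6). ∎

### D. Proof of Corollary 1

For $\mathcal B>0$, choose

$$
K=\max\{\tau,(\tau_\star^2\mathcal B)^{1/3}\},\qquad \theta=\min\{1/300,\ K/\mathcal B\}.
$$

Then $\eta\le2/\mathcal B$ and $K/\theta=\max\{300K,\mathcal B\}$.

Let $C$ be a sufficiently large absolute constant. Take $\mathcal B=C\bar\sigma^2/\epsilon$ in (5), and $\mathcal B=C\bar\sigma^2/(\mu^2\sqrt\kappa\,\epsilon)$ in (6). In each case, the noise term is at most $\epsilon/2$. Requiring the initialization term to be at most $\epsilon/2$ gives (7) and (8), respectively. If $\sigma=0$, take $K=\tau$ and $\theta=1/300$. ∎

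### E. Proof of Theorem 2

The upper bound follows from (7), because $\tau,\tau_\star=\Theta(n^2)$ and $(\tau_\star^2\bar\sigma^2/\epsilon)^{1/3}\le\tau_\star+\bar\sigma^2/\epsilon$. For the lower bound, it suffices to establish each term of (9) separately.

**The statistical term.** We use [23, Theorem 1]. For $\epsilon\le c_0LF_0$, it provides an $L$-smooth function with initial gap at most $F_0$, together with an unbiased oracle of variance at most $\sigma^2$. On this instance, zero-respecting methods need $\Omega(LF_0\sigma^2/\epsilon^2)$ queries to reach $\mathbb E\|\nabla f\|\le\sqrt\epsilon$.

Give this function and oracle to every node. Then $\varsigma_0=0$, and $T$ activations make only $2T$ queries. Applying the cited bound to the output of a uniformly random node gives the first term.

**The communication term.** We use the chain function of [24], split into its even and odd links as in [7], [8]. For every $d\ge2$, this gives functions $h_0,h_1$ on $\mathbb R^d$ with the following properties, where $\ell$ is an absolute constant.

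- Each $h_j$ is $\ell$-smooth and satisfies $\|\nabla h_j(0)\|\le\ell$.
- The sum $h=h_0+h_1$ satisfies $h(0)-\inf h\le12d$. Moreover, $\|\nabla h(x)\|\ge1$ whenever the last coordinate of $x$ is zero.
- If $x$ is supported on the first $r$ coordinates, then $\nabla h_j(x)$ is supported on the first $r+1$. It is supported on the first $r$ unless $r\equiv j\pmod 2$.

Let $m=\lfloor n/4\rfloor$. Choose two arcs $I_0,I_1$ of $m$ nodes each, such that both paths joining them have at least $m+1$ edges. Put

$$
b=\frac{16\ell\sqrt\epsilon}{L},\qquad d=\Big\lfloor\frac{LF_0}{768\ell\epsilon}\Big\rfloor .
$$

Set $f_i(x)=\frac{Lb^2}\ell h_j(x/b)$ for $i\in I_j$, and $f_i=0$ otherwise. Use exact gradients.

Since $m/n\in[1/8,1/4]$, the initial gap is at most $F_0$, and $\|\nabla f(x)\|^2\ge4\epsilon$ whenever the last coordinate of $x$ is zero. For small $c_0$, we also have $d\ge2$ and $\varsigma_0^2\le256\ell^2\epsilon\le LF_0$.

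Successive coordinates can first appear only in alternating arcs. Reaching coordinate $d$ therefore requires $d-1$ successive crossings between the arcs. Each crossing activates, in order, the first $m$ edges of one of the two joining paths.

Let $M=m(d-1)$. By a union bound, the probability that all crossings occur within $T$ activations is at most

$$
2^{d-1}\binom TM n^{-M}\le\Big(\frac{2\mathrm eT}{nM}\Big)^M .
$$

For $T\le nM/(4\mathrm e)$, this probability is at most $1/2$. Every local output then has expected squared gradient norm at least $2\epsilon$. Since $nM=\Omega(n^2LF_0/\epsilon)$, the second term follows. ∎
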